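\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\balpha}{{\boldsymbol\alpha}}
\newcommand{\ded}{d_{\textup{ed}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Limits of Decoding Insertions/Deletions\\ via List Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banerjee, Con, Wachter-Zeh and Yaakobi showed, by a reduction to list recovery, that every $[n,k]$ Reed--Solomon (RS) code can be efficiently list decoded from $t$ insertions and deletions when $tk$ is at most a small constant times $n$. We ask how far this guarantee, which holds for every evaluation vector, can be improved. For rates and error fractions at most fixed $R$ and $\delta$ with $\delta+\sqrt R<1$, we extend it to $tk=O(n\log n)$. We then show that it is optimal up to a factor $n^{o(1)}$ at both ends of the tradeoff, using infinite families of specially ordered full-length RS codes over extension fields. The first family has dimension $n^{o(1)}$, and yet superpolynomially many codewords share a subsequence of length $(1-o(1))n$. The second has any prescribed constant rate and superpolynomial lists after only $(\log n)^{1+o(1)}$ deletions. Over prime fields, we rule out polynomial list bounds for suitably ordered codes of rate $R$ at $n^{1-R+\varepsilon}$ deletions. Between the two ends the question remains open for RS codes. For general codes of the same Hamming distance, we show that the tradeoff is optimal throughout, up to polylogarithmic factors.
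\end{abstract}

\section{Introduction}

An error-correcting code protects against substitutions by keeping its codewords far apart in Hamming distance. Insertions and deletions (insdel errors, for short), which arise for instance in DNA-based storage, also move symbols away from their positions, and a large Hamming distance then offers much less protection. For example, the ternary word $012012012$ and its translate $120120120$ differ in every position, but deleting one symbol from each makes them equal.

For Reed--Solomon (RS) codes, the behavior under insdel errors therefore depends on the evaluation points and on their order. Suitable choices attain or approach the best insdel distance possible for a linear code \cite{CST,CGLZ}, and good orderings of the whole field are studied in \cite{Beelen}. In terms of the insdel distance, Johnson-type bounds on the list size are known \cite{WZ,HY,LTX}.

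Banerjee, Con, Wachter-Zeh and Yaakobi \cite{BCWY} found a guarantee that needs no assumption on the evaluation points. After $t$ insdel errors, each surviving symbol is within $t$ places of its original position. Hence, a code that is list recoverable from input lists of size $2t+1$, with $t$ errors, is list decodable from $t$ insdel errors \cite[Theorem II.1]{BCWY}. With the Guruswami--Sudan algorithm \cite{GS}, this decodes every $[n,k]$ RS code in polynomial time when $tk$ is at most a small constant times $n$. The condition is severe. It allows only constant dimension at a constant fraction of errors, and only a constant number of errors at constant rate.

One might expect that much more is true. For random deletions, the same paper reaches dimension nearly $\sqrt n$. In the Hamming metric, RS codes over prime fields are now known to be list decodable up to capacity for every evaluation set \cite{BCPZZ,Jeronimo}. In this paper, we show that in both of the regimes above, the guarantee for adversarial insdel errors is nevertheless close to the truth.

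We are not aware of an earlier superpolynomial lower bound on insdel list sizes of RS codes in either regime. For fixed $k$, Fan, Kuijper and Zhu \cite{FKZ} decode MDS codes up to half their insdel distance in time $O(n^{k+3})$, and Li \cite{Li} shows that RS codes have lists of size $\Theta_k(n^k)$ when only $k$ symbols survive. The generalized half-Singleton bound \cite{VHT} holds for all linear codes, but forces only constant list sizes at a constant gap from capacity. Superpolynomial lists are known for list recovery \cite{GR06} and for substitutions \cite{BKR,AGG}. The latter examples lie beyond the Johnson radius, so they use $\Omega(n)$ errors, whereas our RS examples use $o(n)$ deletions.

\subsection{Preliminaries}

We write $\F_q$ for the field with $q$ elements and $[n]=\{1,\ldots,n\}$. Logarithms are to base $2$. The \emph{edit distance} $\ded(\bfc,\bfy)$ is the least number of insertions and deletions that transform $\bfc$ into $\bfy$.

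\begin{defi}
The \emph{list size} of a code $\cC$ at $t$ insdel errors is
\[
\Lambda_t(\cC)=\max_{\bfy}\,|\{\bfc\in\cC : \ded(\bfc,\bfy)\le t\}|.
\]
\end{defi}

If $L$ codewords of length $n$ have a common subsequence of length at least $n-t$, then $\Lambda_t(\cC)\ge L$. A superpolynomial list size rules out every polynomial-time list decoder.

\begin{defi}
A code $\cC$ of length $n$ is \emph{$(\rho,\ell,L)$-list-recoverable} if, for all sets $S_1,\ldots,S_n$ of size at most $\ell$, at most $L$ codewords $\bfc$ satisfy $|\{i : c_i\notin S_i\}|\le\rho n$.
\end{defi}

\begin{defi}
Let $\balpha\in\F_q^n$ have distinct entries. The $[n,k]_q$ \emph{RS code} with evaluation vector $\balpha$ consists of the words $(f(\alpha_1),\ldots,f(\alpha_n))$ with $f\in\F_q[X]$ and $\deg f<k$. It is \emph{full-length} if $n=q$.
\end{defi}

We rely on three known results.
\begin{itemize}
\item \emph{Johnson bound} (see \cite[Section I-A]{BCWY}). A code of relative Hamming distance at least $1-\eta$ is $(\rho,\ell,L)$-list-recoverable with $L=\ell/((1-\rho)^2-\eta\ell)$, whenever the denominator is positive.
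\item \emph{Guruswami--Sudan algorithm} \cite{GS}. Fix $\gamma>0$. If $1-\rho\ge\sqrt{\ell k/n}+\gamma$, then every $[n,k]_q$ RS code is $(\rho,\ell,\poly(n))$-list-recoverable in randomized time $\poly(n,\log q)$.
\item \emph{Linnik's theorem} \cite{Linnik}. There is an absolute constant $c_0$ such that for every $N\ge2$, some prime $p\le N^{c_0}$ satisfies $p\equiv1\pmod N$.
\end{itemize}

\subsection{Our Results}

We first gain a logarithmic factor over \cite{BCWY}, and then limit any further gain. Each lower bound below holds for infinitely many lengths and a suitably chosen code.

\begin{itemize}
\item Fix $\delta,R>0$ with $\delta+\sqrt R<1$. Every RS code with $k\le Rn$ can be list decoded from $t\le\delta n$ insdel errors in randomized time $2^{O(tk/n)}\poly(n,\log q)$ (Corollary~\ref{cor:upper}).

\item Our main result is that there are full-length RS codes over extension fields with
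\[
k\le 2^{O((\log n)^{2/3}\log\log n)}
\]
and superpolynomial lists at $o(n)$ deletions (Corollary~\ref{cor:low}). So at a constant fraction of errors, dimension $O(\log n)$ is always decodable, while dimension $n^{o(1)}$ is not.

\item At every constant rate, there are full-length RS codes over extension fields with lists of size $2^{t^{1-o(1)}}$ at $t$ deletions, and with superpolynomial lists at $t=(\log n)^{1+o(1)}$ (Corollary~\ref{cor:high}). This nearly matches the first item.

\item For fixed $0<\varepsilon<R<1$, no polynomial bounds the list sizes of all rate-$R$ RS codes over prime fields at $n^{1-R+\varepsilon}$ deletions (Theorem~\ref{thm:prime}).

\item For $n$ a power of two and all $1\le k\le n$ and $4\le t\le n$, some code, not necessarily linear, has Hamming distance greater than $n-k$ and list size at least $\lfloor 2^{tk/(64n\log^2t)}\rfloor$ (Theorem~\ref{thm:general}).
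\end{itemize}

These lower bounds concern list decoding of the worst code. They do not limit RS codes with well-chosen evaluation vectors, nor decoding under the promise that the code corrects $t$ errors uniquely. For RS codes with $k=n^{\kappa}$ and fixed $0<\kappa<1$, our upper and lower bounds do not meet (see Remark~\ref{rem:middle}).

\section{Decoding Adversarial Insdels with Shorter Input Lists}

This section refines the reduction of \cite{BCWY}. The decoder guesses the drift, that is, the displacement of the symbols, to within about $\ell$. Such a coarse description changes only $O(t/\ell)$ times, and it is enough to locate each change roughly.

\begin{algorithm}[htb]
\caption{$\mathtt{Decode}$}\label{alg}
\DontPrintSemicolon
\KwIn{$\bfy$, integers $t\ge0$ and $\ell\ge1$, and $\varepsilon\in(0,1]$}
\KwOut{All $\bfc\in\cC$ with $\ded(\bfc,\bfy)\le t$}
$w\gets\lceil\ell/2\rceil$, $u\gets\lfloor t/w\rfloor$, $B\gets\max\{1,\lceil u/\varepsilon\rceil\}$\;
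Split $[n]$ into consecutive intervals $I_1,\ldots,I_B$ of length at most $\lceil n/B\rceil$, with any empty ones last\;
\For{\textup{all integers $0\le a_1\le\cdots\le a_B$ and $0\le b_1\le\cdots\le b_B$ with $a_B+b_B\le u$}}{
$S_i\gets\{y_s : |s-i-w(b_j-a_j)|<w\}$ for all $j$ and $i\in I_j$\;
Run $\mathtt{List}$-$\mathtt{Recover}$ on $S_1,\ldots,S_n$\;
Output each resulting $\bfc$ with $\ded(\bfc,\bfy)\le t$\;
}
\end{algorithm}

\begin{thm}\label{thm:upper}
Fix $\varepsilon\in(0,1]$ and let $t\le(1-\varepsilon)n$. Let $\cC$ be $(t/n+\varepsilon,\ell,L)$-list-recoverable by an algorithm $\mathtt{List}$-$\mathtt{Recover}$, and put $G=(14/\varepsilon)^{2t/\ell}$. Then Algorithm~\ref{alg} finds all codewords within edit distance $t$ of $\bfy$, using at most $G$ calls to $\mathtt{List}$-$\mathtt{Recover}$ and $GL\cdot\poly(n)$ further symbol operations. In particular, $\Lambda_t(\cC)\le GL$.
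\end{thm}

\begin{IEEEproof}
Each $S_i$ has at most $2w-1\le\ell$ elements. Let $\ded(\bfc,\bfy)\le t$, and fix an optimal alignment of the two words. Let $a(i)$ count the deleted symbols among $c_1,\ldots,c_i$. Let $b(i)$ count the inserted symbols that precede the last surviving symbol among $c_1,\ldots,c_i$, with $b(i)=0$ if none survives. Both functions are nondecreasing, $a(n)+b(n)\le t$, and a surviving $c_i$ is at position $i+b(i)-a(i)$ of $\bfy$.

The entries of $\pi(i)=(\lfloor a(i)/w\rfloor,\lfloor b(i)/w\rfloor)$ are nondecreasing and have sum at most $u$, so $\pi$ changes at most $u$ times. Consider an iteration in which $(a_j,b_j)=\pi(\min I_j)$ for every nonempty $I_j$. If $i\in I_j$, the symbol $c_i$ survives, and $\pi(i)=(a_j,b_j)$, then $c_i\in S_i$. The condition on $\pi(i)$ fails in at most $u$ intervals, and never at the first index of an interval. Hence,
\[
|\{i:c_i\notin S_i\}|\le t+u(\lceil n/B\rceil-1)\le t+\varepsilon n,
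\]
and $\bfc$ is output in this iteration.

An iteration is specified by $2B$ nonnegative increments with sum at most $u$. So there is one iteration if $u=0$, and otherwise there are
\[
\binom{2B+u}{u}\le\bigl(e(3+2/\varepsilon)\bigr)^u\le G,
\]
since $B\le u/\varepsilon+1$ and $u\le 2t/\ell$. Each iteration computes at most $L$ edit distances.
\end{IEEEproof}

\begin{cor}\label{cor:upper}
Fix $\delta,R>0$ with $\delta+\sqrt R<1$. Let $\cC$ be any $[n,k]_q$ RS code with $k\le Rn$, and let $t\le\delta n$. Then $\Lambda_t(\cC)\le2^{O(tk/n)}\poly(n)$, and the list can be found in randomized time $2^{O(tk/n)}\poly(n,\log q)$.
\end{cor}

\begin{IEEEproof}
Take $\varepsilon=(1-\delta-\sqrt R)/2$ and $\ell=\lfloor Rn/k\rfloor\ge Rn/(2k)$. Then $1-(t/n+\varepsilon)\ge\sqrt{\ell k/n}+\varepsilon$, so Theorem~\ref{thm:upper} applies with the Guruswami--Sudan algorithm.
\end{IEEEproof}

\section{Large Lists at Small Dimension}

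We now prove our main result. The first step builds one word that is almost unchanged, in edit distance, by every map in a large group. The second step finds many polynomials of low degree in that group. The word has repeated letters, so it cannot itself be an evaluation vector. The last step removes the repetitions at a small cost in degree.

\subsection{A Word for All Triangular Maps}

\begin{defi}
Let $p$ be prime. A map $g:\F_p^r\to\F_p^r$ is \emph{triangular} if
\[
g(x)_j=x_j+\phi_j(x_{j+1},\ldots,x_{r-1}),\qquad 0\le j<r,
\]
for some functions $\phi_j$, where $\phi_{r-1}$ is a constant.
\end{defi}

For an integer $m\ge0$, we define a word $W_r(m)$ over the alphabet $\F_p^r$. The word $W_0(m)$ is the single letter of $\F_p^0$. For $r\ge1$, write $W=W_{r-1}(m)$ and set
\[
W_r(m)=\bigl((W,0)\,(W,1)\cdots(W,p-1)\bigr)^m .
\]
Here $(W,s)$ appends the coordinate $s$ to every letter of $W$, and the exponent denotes repetition. Every element of $\F_p^r$ occurs exactly $m^r$ times in $W_r(m)$. Maps are applied to words letter by letter.

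A cyclic shift costs only two insdel errors, which is the familiar weakness of cyclic codes (see, e.g., \cite{LTX}). The next proposition uses this fact at $r$ nested scales.

\begin{prop}\label{prop:word}
For every $m\ge1$ and every triangular map $g$ of $\F_p^r$, the word $W_r(m-1)$ is a subsequence of $g(W_r(m))$.
\end{prop}

\begin{IEEEproof}
We use induction on $r$, the case $r=0$ being trivial. For $x\in\F_p^{r-1}$ and $s\in\F_p$, we have $g(x,s)=(g_s(x),s+s_0)$, where $s_0$ is a constant and each $g_s$ is triangular. Thus $g(W_r(m))$ consists of $pm$ pieces of the form $(g_s(W_{r-1}(m)),s+s_0)$. Their last coordinates are $s_0,s_0+1,\ldots$ modulo $p$.

Discard the pieces that precede the first one with last coordinate $0$. There are at most $p-1$ of them, so we can keep the next $p(m-1)$ pieces. The last coordinates of the kept pieces run through $0,\ldots,p-1$ exactly $m-1$ times. By induction, a piece with last coordinate $s'$ contains $(W_{r-1}(m-1),s')$. Concatenating these subsequences gives $W_r(m-1)$.
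\end{IEEEproof}

\subsection{Triangular Polynomials of Low Degree}

We use linearized polynomials, which also drive the Hamming-metric bounds of \cite{BKR}. We work in a Kummer extension, where the Frobenius map multiplies a generator by a scalar, as in the decoding of folded RS codes \cite{GR08}.

\begin{prop}\label{prop:poly}
Let $p$ be prime, $M\mid p-1$, and $1\le b\le M/3$. Put $q=p^M$ and $r=M-b$. There is an $\F_p$-subspace $U\subseteq\F_q$, identified with $\F_p^r$ by a basis, such that:
\begin{enumerate}
\item some $P\in\F_q[X]$ of degree $p^b$ maps $\F_q$ onto $U$, taking each value $p^b$ times;
\item there are $p^{b^2}$ polynomials in $\F_q[X]$ of degree at most $p^{2b-1}$ that induce distinct triangular maps of $U$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Let $\zeta\in\F_p^*$ have order $M$, and let $\theta$ be a root of $X^{p-1}-\zeta$. Then $\theta^{p^i}=\zeta^i\theta$ for all $i$, so $\theta\in\F_q$. The elements $1,\theta,\ldots,\theta^{M-1}$ are eigenvectors of $x\mapsto x^p$ with distinct eigenvalues $1,\zeta,\ldots,\zeta^{M-1}$. They therefore form a basis of $\F_q$ over $\F_p$. Let $U$ be the subspace with basis $1,\theta,\ldots,\theta^{r-1}$.

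Put $D(X)=\theta^{-1}(X^p-X)$, and let $D_s$ be the $s$-fold composition of $D$. It is $\F_p$-linear and has degree $p^s$. Since $D(\theta^j)=(\zeta^j-1)\theta^{j-1}$, the map $D_s$ vanishes on $1,\ldots,\theta^{s-1}$, and for $j\ge0$,
\[
D_s(\theta^{j+s})=\lambda_{j,s}\theta^j,\qquad
\lambda_{j,s}=\prod_{i=1}^{s}(\zeta^{j+i}-1)\in\F_p .
\]
Moreover, $\lambda_{j,s}\ne0$ when $j+s<M$. So $P=D_b$ has image $U$, which proves the first claim.

For an array $a=(a_{s,i})\in\F_p^{b\times b}$, define
\[
g_a(X)=X+\sum_{s=1}^{b}\sum_{i=0}^{b-1}a_{s,i}\,D_s(X)^{p^i}.
\]
Its degree is at most $p^{2b-1}$. Put $A_s(Z)=\sum_{i<b}a_{s,i}Z^i$. Let $x=\sum_jx_j\theta^j\in U$, where $x_j=0$ for $j\ge r$. The coefficient of $\theta^j$ in $g_a(x)$ is
\[
x_j+\sum_{s=1}^{b}\lambda_{j,s}\,A_s(\zeta^j)\,x_{j+s}.
\]
Hence, $g_a$ maps $U$ to $U$ and is triangular.

For $0\le j<b$ and $1\le s\le b$, we have $j+s<2b\le r$. So the restriction of $g_a$ to $U$ determines $\lambda_{j,s}A_s(\zeta^j)$, and $\lambda_{j,s}\neq0$. It thus determines each $A_s$ at $b$ distinct points. As $\deg A_s<b$, it determines $a$.
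\end{IEEEproof}

\subsection{The Code}

\begin{thm}\label{thm:low}
Let $p$ be prime, and let $M,b,m$ be integers with $M\mid p-1$, $1\le b\le M/3$, $m\ge2$ and $m^M\le p^b$. There is a full-length RS code of length $n=p^M$ and dimension $k=n^{3b/M}$ in which $n^{b^2/M}$ codewords have a common subsequence of length at least $(1-M/m)n$.
\end{thm}

\begin{IEEEproof}
Take $r$, $U$, $P$ and the polynomials $g_a$ from Proposition~\ref{prop:poly}, and let $v=\lfloor p^b/m^r\rfloor\ge1$. Each $x\in U$ occurs $vm^r\le p^b$ times in the word $W_r(m)^v$. Replace these occurrences by distinct elements of $P^{-1}(x)$, and append the unused elements of $\F_q$ in any order. This defines the evaluation vector.

The polynomial $g_a(P(X))$ has degree at most $p^{3b-1}<k$, and its codeword begins with $g_a(W_r(m))^v$. These $p^{b^2}=n^{b^2/M}$ codewords are distinct, because the maps $g_a$ are distinct on $U$. By Proposition~\ref{prop:word}, all of them contain $\bfy=W_r(m-1)^v$.

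Since $m^{r+1}\le m^M\le p^b$, we have $vm^r\ge p^b-m^r\ge(1-1/m)p^b$. The length of $\bfy$ is therefore
\[
vp^r(m-1)^r\ge n(1-1/m)^{r+1}\ge(1-M/m)n,
\]
as claimed.
\end{IEEEproof}

The exponent of the dimension is linear in $b$, while that of the list size is quadratic. Taking $\sqrt M\ll b\ll M$ sends the first to zero and the second to infinity.

\begin{cor}\label{cor:low}
Each of the following holds for an infinite family of full-length RS codes $\cC$ over extension fields, with deletions only.
\begin{enumerate}
\item For any fixed $\varepsilon\in(0,1)$: $k\le n^{\varepsilon}$, $t=O_\varepsilon(n\log\log n/\log n)$, and
\[
\Lambda_t(\cC)\ge n^{\Omega_\varepsilon(\log n/\log\log n)}.
\]
\item $k\le2^{O((\log n)^{2/3}\log\log n)}$, $t=O(n/(\log n)^{2/3})$, and
\[
\Lambda_t(\cC)\ge n^{\Omega((\log\log n)^2)}.
\]
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Let $M$ be large and $1\le b\le M/3$. Put $m=M^2$ and $J=\lceil2M/b\rceil$. By Linnik's theorem, there is a prime $p\equiv1\pmod{M^J}$ with $M^J<p\le M^{c_0J}$. Then $M\mid p-1$ and $p^b\ge M^{2M}=m^M$. Theorem~\ref{thm:low} gives $\Lambda_t(\cC)\ge n^{b^2/M}$ with $t=\lfloor n/M\rfloor$, and $\log n=\Theta(MJ\log M)$.

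For the first claim, take $b=\lfloor\varepsilon M/3\rfloor$. Then $J=\Theta_\varepsilon(1)$, so both $M$ and $b^2/M$ are $\Theta_\varepsilon(\log n/\log\log n)$.

For the second, take $b=\lceil\sqrt M\log M\rceil$. Then $\log p=\Theta(\sqrt M)$ and $\log n=\Theta(M^{3/2})$. Also, $\log k=3b\log p=O(M\log M)$ and $b^2/M\ge\log^2M$.
\end{IEEEproof}

\begin{remark}
For every fixed $\rho\in(0,1)$, the second family is efficiently $(\rho,\ell,\poly(n))$-list-recoverable with $\ell=\Omega(n/k)=n^{1-o(1)}$. So the input list size $2\rho n+1$ in \cite[Theorem II.1]{BCWY} cannot be lowered to $n^{1-\varepsilon}$, even for RS codes and at a polynomial cost in output list size. In particular, the size $n^{0.501}$, which suffices for random deletions \cite[Section III-A]{BCWY}, does not suffice for adversarial ones.
\end{remark}

\section{Large Lists at Constant Rate}

We turn to the other end of the tradeoff, where Corollary~\ref{cor:upper} gives $\Lambda_t\le2^{O(t)}\poly(n)$. Here one scale is enough. We split the evaluation points into blocks on which the chosen codewords are cyclic shifts of one another.

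\subsection{Extension Fields}

The shifts are given by polynomials with values in a subfield. Guruswami and Rudra \cite{GR06} used these polynomials to limit list recovery, and we repeat the count for completeness. Our addition is an ordering for which the number of deletions does not depend on the length of the blocks.

\begin{thm}\label{thm:high}
Let $p$ be prime, and let $\mu\ge1$, $s\ge2$ and $1\le d\le p-2$ be integers. Put $n=p^{\mu s}$, and let $dn/(p-1)\le k\le n$. There is a full-length $[n,k]$ RS code in which $p^{(d+1)^\mu}$ codewords have a common subsequence of length $n-p^{\mu+1}$.
\end{thm}

\begin{IEEEproof}
Put $Q=p^\mu$. Let $V$ be the $\F_Q$-span of the monomials $Z^{e_0+e_1p+\cdots+e_{\mu-1}p^{\mu-1}}$ with $0\le e_i\le d$, viewed as functions on $\F_Q$. Their degrees are distinct and at most $d(Q-1)/(p-1)<Q$, so $\dim V=(d+1)^\mu$. Taking $p$th powers permutes the digits $e_i$ cyclically, so $V$ is closed under $g\mapsto g^p$.

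Let $V_0\subseteq V$ be the $\F_p$-space of functions with values in $\F_p$. It contains $\Tr_{Q/p}(\gamma g)$ for all $\gamma\in\F_Q$ and $g\in V$. If $(\gamma_i)$ and $(\gamma_i^*)$ are dual bases of $\F_Q$ over $\F_p$, then $g=\sum_i\gamma_i^*\Tr_{Q/p}(\gamma_ig)$. Hence, $V_0$ spans $V$ over $\F_Q$, and $|V_0|\ge p^{(d+1)^\mu}$.

Let $\psi(X)=\Tr_{n/Q}(X)$, which has degree $n/Q$ and a nonzero kernel in $\F_n$. Choose $\beta\in\F_n$ so that $\phi(X)=\Tr_{n/p}(\beta X)$ is not identically zero on this kernel. On each of the $Q$ fibers of $\psi$, the map $\phi$ then takes every value in $\F_p$ exactly $m=n/(pQ)$ times. List the fibers one after another, and order each of them so that the values of $\phi$ spell $W_1(m)$.

For $g\in V_0$, put $f_g(X)=\phi(X)+g(\psi(X))$. Both summands have degree less than $dn/(p-1)\le k$, and distinct $g$ give distinct codewords. On the fiber over $z$, the codeword is $W_1(m)$ translated by $g(z)\in\F_p$. By Proposition~\ref{prop:word}, it contains $W_1(m-1)$. So all these codewords contain $W_1(m-1)^Q$, which has length $n-pQ$.
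\end{IEEEproof}

\begin{cor}\label{cor:high}
Fix $R\in(0,1)$. There is an infinite family of full-length RS codes $\cC$ over extension fields, with $k=\lceil Rn\rceil$, such that for some number of deletions
\[
t\le2^{O_R(\sqrt{\log\log n})}\log n
\]
we have both
\[
\Lambda_t(\cC)\ge2^{\,t/2^{O_R(\sqrt{\log t})}}
\ \text{ and }\
\Lambda_t(\cC)\ge n^{\Omega(\sqrt{\log\log n})}.
\]
\end{cor}

\begin{IEEEproof}
For large $\mu$, choose a prime $p$ with $2^\mu<p<2^{\mu+1}$. Put $d=\lfloor R(p-1)\rfloor$, $K=(d+1)^\mu$, $s=\lfloor K/\mu^2\rfloor$ and $t=p^{\mu+1}$. Theorem~\ref{thm:high} gives
\[
\Lambda_t(\cC)\ge p^K\ge p^{s\mu^2}=n^\mu .
\]
Since $Rp/2\le d+1\le p$, we have $K\le t\le2^{O_R(\mu)}K$, and both $\log K$ and $\log t$ are $\Theta(\mu^2)$. Finally, $\log n=\mu s\log p=\Theta(K)$, so $\mu=\Theta(\sqrt{\log\log n})$. The three bounds follow.
\end{IEEEproof}

\begin{remark}\label{rem:middle}
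In Theorem~\ref{thm:high}, take $\mu=1$, a fixed $s\ge3$, and $d=\lceil\log p\rceil$. This gives superpolynomial lists at $k=n^{1-1/s+o(1)}$ and $t=(n/k)^{2+o(1)}$. Corollary~\ref{cor:upper} gives polynomial lists for $t=O((n/k)\log n)$. We do not know where the threshold lies between these two values.
\end{remark}

\subsection{Prime Fields}

The constructions above use the Frobenius map. Over prime fields, we obtain a weaker bound by counting.

\begin{thm}\label{thm:prime}
Fix $0<\varepsilon<R<1$ and $A>0$. For infinitely many primes $p$, there is an $[n,\lceil Rn\rceil]_p$ RS code with $n=p-1$ in which at least $n^A$ codewords have a common subsequence of length at least $n-n^{1-R+\varepsilon}$.
\end{thm}

\begin{IEEEproof}
Fix an integer $N\ge2(A+1)/\varepsilon$, and let $p\equiv1\pmod N$ be a large prime. Put $h=n/N$ and $K=\lfloor RN\rfloor$. Let $\omega\in\F_p^*$ have order $h$, and let $\beta_1,\ldots,\beta_N$ represent the cosets of $\langle\omega\rangle$. The $j$th block of the evaluation vector is $(\beta_j,\beta_j\omega,\ldots,\beta_j\omega^{h-1})$.

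Consider the $p^K$ polynomials $f(X)=Xg(X^h)$ with $\deg g<K$. They have degree less than $Kh\le Rn$. The $j$th block of the codeword of $f$ is $(v_j,v_j\omega,\ldots,v_j\omega^{h-1})$, where $v_j=f(\beta_j)$.

Let $w=\lceil3n^{1-R+\varepsilon/2}\rceil$, so that $w\le h$ for large $p$. Partition $\F_p$ into $\{0\}$ and classes of the form $\{v,v\omega^{-1},\ldots,v\omega^{-i}\}$ with $i<w$. This can be done with at most
\[
1+N\lceil h/w\rceil\le3n/w\le n^{R-\varepsilon/2}
\]
classes. If $v_j$ lies in the class starting at $v$, then the $j$th block contains $(v,v\omega,\ldots,v\omega^{h-w})$. This also holds for $v=0$.

By the pigeonhole principle, at least
\[
p^K/n^{(R-\varepsilon/2)N}\ge n^{\varepsilon N/2-1}\ge n^A
\]
of the polynomials give the same sequence of classes for $v_1,\ldots,v_N$. Their codewords share a subsequence of length at least $n-Nw$, and $Nw\le n^{1-R+\varepsilon}$ for large $p$.
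\end{IEEEproof}

\begin{remark}
For every fixed $\gamma>0$, these codes have polynomial lists at a fraction $1-R-\gamma$ of substitutions \cite{Jeronimo}. Thus the capacity theorem for arbitrary evaluation sets over prime fields has no analog for deletions, at any constant rate and any positive fraction of errors.
\end{remark}

\section{Large Lists for General Codes}

Corollary~\ref{cor:upper} bounds list sizes using only list recovery up to the Johnson bound, which follows from the Hamming distance. This section shows that such an argument cannot do much better for any $k$ and $t$. We use random drifts that jump at all scales, so that two of them rarely meet.

\begin{thm}\label{thm:general}
Let $n$ be a power of two, $1\le k\le n$ and $4\le t\le n$. There is a code $\cC\subseteq[2n]^n$ in which any two codewords agree in fewer than $k$ positions, and
\[
\Lambda_t(\cC)\ge\bigl\lfloor2^{tk/(64n\log^2t)}\bigr\rfloor .
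\]
\end{thm}

\begin{IEEEproof}
Let $T$ be the largest power of two with $4TH\le t$, where $H=1+\log T$. Then $T\mid n$, $H\le\log t$, and $16TH>t$ by maximality. For $j\in[T]$, let $2^{\nu(j)}$ be the largest power of two dividing $j$. Choose independent uniform $X_j\in\{0,\ldots,2^{\nu(j)+1}-1\}$, and put $Y_j=X_1+\cdots+X_j$. Each of the $H$ values of $\nu$ contributes at most $2T$ to $Y_T$, so $Y_T\le t/2$.

Split $[n]$ into $T$ equal intervals, and set $c_i=i+Y_j$ for $i$ in the $j$th interval. The word $\bfc$ is strictly increasing, and at most $t/2$ of its entries exceed $n$. Hence, $\ded(\bfc,(1,\ldots,n))\le t$.

Two independent such words agree in $Zn/T$ positions, where $Z$ counts the $j\in[T]$ with $Y_j=Y'_j$. Any $g$ consecutive indices include a multiple $j$ of $2^{\lfloor\log g\rfloor}$, and this $X_j$ is uniform on more than $g$ values. So the increments of $Y$ and $Y'$ over these indices are equal with probability at most $1/g$. Increments over disjoint ranges are independent. Summing over $0=j_0<j_1<\cdots<j_r\le T$, we get
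\[
\mathbb{E}\binom Zr\le\sum\prod_{i=1}^r\frac1{j_i-j_{i-1}}
\le\Bigl(\sum_{g=1}^T\frac1g\Bigr)^r\le H^r .
\]
Since $2^x\le1+x$ on $[0,1]$, it follows that
\[
\mathbb{E}\,2^{Z/(2H)}\le\mathbb{E}\Bigl(1+\frac1{2H}\Bigr)^Z\le\sum_{r\ge0}2^{-r}=2 .
\]

Put $z=kT/n$ and sample $L=\lfloor2^{z/(4H)}\rfloor$ words independently. By Markov's inequality, some pair has $Z\ge z$ with probability at most $L(L-1)2^{-z/(2H)}<1$. So there are $L$ words that pairwise agree in fewer than $k$ positions, and in particular are distinct. Finally, $z/(4H)\ge tk/(64nH^2)$, and $H\le\log t$.
\end{IEEEproof}

\begin{remark}
Let $\ell\le n/8$ and $4\le t\le n/4$, and take $k=\lfloor n/(8\ell)\rfloor$. By the Johnson bound, this code is $(1/2,\ell,8\ell)$-list-recoverable, while $\Lambda_t(\cC)\ge\lfloor2^{\Omega(t/(\ell\log^2t))}\rfloor$. So for general codes, list recovery at radius $1/2$ with polynomial output lists implies polynomial insdel lists when $\ell=\Omega(t/\log n)$, by Theorem~\ref{thm:upper}, and does not imply them when $\ell=o(t/\log^3n)$.
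\end{remark}

\end{document}
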